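\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\nulls}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ttl}[1]{\mbox{}\textit{(#1):}}
\newcommand{\rend}{\hfill$\bullet$}

\title{A Quartic Barrier for Linear and Low-Memory Tuning-Free
Gradient Solvers of Separable Network Equations}
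\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast $n$ agents can solve a linear equation in $q$
unknowns whose data is the sum of their individual data, if their update rule
is not tuned to the network size. Such equations form the inner loop of
distributed optimization via smooth exact penalty functions, where they are
solved by a gradient flow with rate $O(n^{-8})$ on rings. We consider smooth,
time-invariant, $r$-hop rules that are common to all agents and whose state
converges exponentially from every initial condition. For $q\ge2$, we prove
that a gradient flow in this class has worst-case rate $O(n^{-4})$ on rings if
it is linear, or if it has fewer than $q(q-1)/(4r)$ states per agent. This
holds even when all agent matrices are arbitrarily close to the identity. For
linear flows, the bound also holds on paths with scalar coefficients in
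$\{0,1\}$. Hence, size-independent local quadratic exact penalty functions have
worst-case condition number $\Omega(n^4)$, for any fixed number of auxiliary
variables per agent. The exponent four is attained. Finally, for
well-conditioned data, we design a tuning-free linear dynamics that is not a
gradient flow and has the optimal rate $\Theta(n^{-2})$ on rings.
\end{abstract}

\section{Introduction}

Distributed algorithms for large networks are often expected to have two
properties. One is plug-and-play operation: agents join without anyone retuning
a gain. The other is descent along the gradient of a smooth potential, which
avoids chattering and oscillation and supplies a Lyapunov function.
Srivastava and Cort\'es~\cite{SC20} base network optimization on the gradient of
a smooth exact penalty function. They reduce the computation of this gradient
to equations of the form
\begin{equation}\label{eq:linear}
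 \Big(\sum_{i=1}^nN_i\Big)v=\sum_{i=1}^nb_i ,
\end{equation}
where agent $i$ holds $N_i\in\real^{q\times q}$ and $b_i\in\real^q$. Their
solver for~\eqref{eq:linear} has both properties and does not need the $N_i$
to be invertible. Its convergence rate sets their bound on the disturbance gain
and the timescale separation under which they guarantee convergence of the
optimization. On a ring this rate is $O(n^{-8})$, whereas averaging has rate
$\Theta(n^{-2})$. This paper determines how much of that gap can be closed.

\textit{Literature review:}
Equation~\eqref{eq:linear} can be solved at the speed of averaging in two known
ways. One averages the matrices entry by entry~\cite{XBL05}, which takes
$q^2+q$ states per agent. The other is the zero-gradient-sum
flow~\cite{LT12}, which needs symmetric positive definite $N_i$. The
solvers in~\cite{WM18,SC20,SC21} avoid both requirements. The
work~\cite{SC21} uses 1-hop communication and covers digraphs, with convergence
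established when a gain exceeds a threshold that depends on global spectral
data. Smooth exact penalty functions with auxiliary variables go back
to~\cite{DG79}.

Among lower bounds, those in~\cite{SBBLM17,YNRG26} apply to methods that may be
tuned to the network. For well-conditioned costs on a path, the bound
of~\cite{SBBLM17} is linear in $n$. Smooth averaging with one scalar state per
agent needs $\Omega(n^2)$ time~\cite{OT10}, and linear time-invariant methods
with a single state cannot optimize exactly~\cite{SVL19}. The
work~\cite{BJMP12} bounds the noise performance of spatially invariant local
feedback. We are not aware of an earlier result showing that gradient solvers
of~\eqref{eq:linear} must be slower than averaging.

\textit{Statement of contributions:}
We consider smooth $r$-hop rules that are the same for all agents and all $n$,
and that converge exponentially from every initial state. Rates refer to the
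full state. Our first contribution is the bound $O(n^{-4})$ on the worst-case
rate of gradient flows on rings, for $q\ge2$ and matrices near the identity
(Theorem~\ref{th:ring}). It covers linear flows with any fixed number of states
and nonlinear flows with fewer than $q(q-1)/(4r)$ states per agent. Up to a
factor of order $r$, a faster gradient flow thus needs the memory to store a
whole matrix. Our second contribution is the same bound for linear gradient
flows on paths with $N_i\in\{0,1\}$ (Theorem~\ref{th:path}). This quantifies the
cost of allowing singular agent matrices, and bounds the conditioning of local
quadratic exact penalty functions (Corollary~\ref{co:penalty}). Our third
contribution concerns tightness. For well-conditioned data on any connected
graph with algebraic connectivity $\lambda\le1$, a tuning-free gradient flow has
rate $\Omega(\lambda^2)$ (Proposition~\ref{pr:gradient}), and a new tuning-free
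linear dynamics has rate $\Omega(\lambda)$ (Theorem~\ref{th:fast}). No rule
improves on the latter order on rings (Proposition~\ref{pr:diffusive}).

\section{Preliminaries}

This section collects our notation and the standard results that we use.

\textit{Notation:}
We write $A'$, $A^*$ and $A^+$ for the transpose, conjugate transpose and
pseudoinverse of $A$, and $\ii$ for the imaginary unit. Norms are Euclidean or
spectral unless stated otherwise. For $A\succeq0$, $\lambda_2(A)$ is its
smallest nonzero eigenvalue. Symbols such as $z$ and $b$ stack the agents'
vectors, and $\NN=\diag(N_i)$.

\textit{Graph theory:}
For a connected undirected graph with oriented incidence matrix $E$ and
Laplacian $L=EE'$, let $\EE=E\otimes I_q$, $\LL=L\otimes I_q$ and
$\lambda=\min\{1,\lambda_2(L)\}$. Then $\|\EE w\|^2\ge\lambda\|w\|^2$ for
$w\in\range\EE'$. Rings and paths have $\lambda=\Theta(n^{-2})$.

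\textit{Spectral factorization:}
The next result is~\cite[Theorem~1]{EL10}, transposed and specialized to degree
at most one.

\begin{proposition}\ttl{Matrix Fej\'er--Riesz theorem}\label{pr:FR}
Let $h(\omega)=P+\omega Q+\bar\omega Q^*\in\cplx^{d\times d}$ be positive
semidefinite for $|\omega|=1$, with generic rank $\rho$. There is a
$\rho\times d$ matrix $R(\omega)=R_0+\omega R_1$, of rank $\rho$ for all
$|\omega|<1$, such that $h(\omega)=R(\omega)^*R(\omega)$ for $|\omega|=1$.
\end{proposition}

\textit{Hermitian pencils:}
We also need the following classical fact.

\begin{lemma}\ttl{Null vectors of a semidefinite pencil}\label{le:pencil}
Let $K$ be Hermitian and $\Theta\succeq0$. For every nonreal $t$, and for all but
finitely many real $t$, $(K-t\Theta)x=0$ implies $\Theta x=0$.
\end{lemma}
\begin{IEEEproof}
For nonreal $t$, take the imaginary part of $x^*(K-t\Theta)x=0$. The null space
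of $K-t\Theta$ always contains $\nulls K\cap\nulls\Theta$, and we have just
seen that they agree at $t=\ii$. A minor of maximal size that is nonzero at
$t=\ii$ has finitely many zeros, and away from them the two spaces agree too.
\end{IEEEproof}

\section{Problem Statement}\label{sec:problem}

Consider $n\ge2r+1$ agents on a ring or a path. Agent $i$ has a state
$z_i\in\real^k$ and sees the window $\xi_i=(z_j,N_j,b_j)_{j=i-r}^{i+r}$. On a
ring, indices are taken modulo $n$. On a path, entries beyond the ends are
blank. A \emph{rule} with radius $r\ge1$ and $k$ states is a pair of maps
$(\phi,\psi)$, independent of $i$ and $n$, that defines the dynamics and outputs
\begin{equation}\label{eq:rule}
 \dot z_i=\phi(\xi_i),\qquad v_i=\psi(\xi_i).
\end{equation}
For each pattern of blanks, $\phi$, $\psi$ and their first derivatives in the
$z_j$ and $b_j$ are continuous. Independence of $n$ is what we mean by
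\emph{tuning-free}. It also prevents a speedup by rescaling time. Agents may
distinguish left from right and read their neighbors' matrices.

Given $\Nc\subset\real^{q\times q}$, the data $(N,b)$ is \emph{admissible} if
all $N_i\in\Nc$ and $\sum_iN_i$ is invertible. The rule \emph{solves}
\eqref{eq:linear} for $\Nc$ on rings (resp., paths) if, for each $n$,
\begin{enumerate}
\item for admissible data, every trajectory exists for all $t\ge0$ and tends to
an equilibrium $z^\infty$ at which each $v_i$ is the solution
of~\eqref{eq:linear};
\item for each compact set of admissible data and initial states, there are
$M,\gamma>0$ such that
\begin{equation}\label{eq:exp}
 \|z(t)-z^\infty\|\le Me^{-\gamma t}\|z(0)-z^\infty\| .
\end{equation}
\end{enumerate}
The \emph{rate} $\gamma(N,b)$ is the supremum of the $\gamma\ge0$ for which,
with the data fixed, \eqref{eq:exp} holds on each compact set of initial states
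for some $M$.

We say~\eqref{eq:rule} is a \emph{gradient rule} if, for each $n$ and each
admissible data, its vector field is the negative gradient of a function
of $z$. It is \emph{zero-preserving} if $z=0$ is an equilibrium whenever $b=0$.
It is \emph{linear} if $\phi$ and $\psi$ are linear in $(z,b)$, with
coefficients that may depend on $N$. Linear rules are zero-preserving. The rate
of a linear gradient rule is $\lambda_2$ of the Hessian of its potential, which
is the quantity used in~\cite{SC20}. Our goal is to find the best possible
dependence of the rate on~$n$.

\begin{remark}\ttl{Rate of the solver in~\cite{SC20}}
That solver is the linear gradient rule, with $r=2$ and $k=2q$, of the potential
$\frac12\|\NN v-\LL y-b\|^2+\frac12\|\LL v\|^2$. Let all $N_i=I$. Along an
eigenvector of $L$ with eigenvalue $\nu>0$, the Hessian is $T'T\otimes I_q$ with
$T=\left[\begin{smallmatrix}1&-\nu\\ \nu&0\end{smallmatrix}\right]$. Since
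$\det T=\nu^2$ and $\|T\|\ge1$, the rate is at most $\lambda_2(L)^4$. This is
$O(n^{-8})$ on rings and paths. \rend
\end{remark}

The following result, proved in the appendix, reduces the study of a rule to
linear algebra.

\begin{lemma}\ttl{Linearization of a solver}\label{le:lin}
Suppose a rule solves~\eqref{eq:linear}. Let $\bar z$ be any equilibrium for
admissible data $(N,0)$, and let $\dot z=-Hz+Bb$, $v=Cz+Db$ be the linearization
in $(z,b)$ at $(\bar z,0)$. Then:
\begin{enumerate}
\item[(a)] $z^\infty$ is continuous in the data and the initial state;
\item[(b)] $e^{-Ht}$ is bounded for $t\ge0$, and each nonzero eigenvalue of $H$
has real part at least $\gamma(N,0)$;
\item[(c)] $Hz=Bb$ is solvable for every $b$, and each solution satisfies
$Cz+Db=\one\otimes(\sum_iN_i)^{-1}\sum_ib_i$.
\end{enumerate}
\end{lemma}

For a gradient rule $H$ is symmetric, so $H\succeq0$ by (b). By (c), the columns
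of $B$ and of $C'$ lie in $\range H$. Therefore,
\begin{equation}\label{eq:transfer}
\begin{gathered}
 \gamma(N,0)\le\lambda_2(H),\\
 CH^+B+D=\one\one'\otimes\Big(\sum_iN_i\Big)^{-1}.
\end{gathered}
\end{equation}

\section{Hessians with Long Uniform Chains}\label{sec:chains}

If the network contains long runs of identical data, the right-hand side
of the identity in~\eqref{eq:transfer} is a rational function of their lengths.
Here we show that either $\lambda_2(H)$ is quartically small or the poles of
this function are severely restricted.

A \emph{chain family} is a family of matrices $H_\ell\succeq0$, indexed by all
$\ell\in\mathbb{N}^m$ with large enough entries, of the following form. The
vector $z$ consists of a \emph{core} $u$ of fixed dimension and, for each
$a\in\{1,\dots,m\}$, of \emph{interior cells}
$z^a_1,\dots,z^a_{\ell_a-1}\in\cplx^d$. The \emph{end cells} $z^a_0$ and
$z^a_{\ell_a}$ are fixed, pairwise disjoint subvectors of $u$. Moreover,
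\begin{multline}\label{eq:chain}
 z^*H_\ell z=u^*A_0u\\
 +\sum_{a=1}^m\sum_{j=0}^{\ell_a-1}
 \big((z^a_j)^*P_az^a_j+2\operatorname{Re}\,(z^a_j)^*Q_az^a_{j+1}\big),
\end{multline}
where $A_0=A_0^*$, $P_a=P_a^*$ and $Q_a$ do not depend on $\ell$.

\begin{proposition}\ttl{Slow modes or restricted poles}\label{pr:poles}
Let $H_\ell$ be a chain family. Let $b,c$ be fixed vectors that are supported on
the core and lie in $\range H_\ell$ for all $\ell$. Suppose
$c^*H_\ell^+b=f(\ell)/g(\ell)$ for nonzero polynomials $f,g$ with
$g(\ell)\neq0$. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] There are $c_0,\Delta$ such that, for every large integer $s$, some
$\ell\in[s,s+\Delta]^m$ has $\lambda_2(H_\ell)\le c_0s^{-4}$.
\item[(ii)] There are Hermitian matrices $A$, $\Gamma_a$, $\Theta_a\succeq0$ and
matrices $X_a$ such that, for each $t\in\cplx^m$ with $g(t)=0\ne f(t)$, the system
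\begin{equation}\label{eq:system}
 Au+\sum_aX_a^*p_a=0,\quad X_au=(\Gamma_a+t_a\Theta_a)p_a\ \ \forall a
\end{equation}
has a solution with $\Theta_ap_a\ne0$ for some $a$. Here, $A$ differs from $A_0$
only in the diagonal blocks of the end cells, $X_au$ depends only on
$z^a_0$ and $z^a_{\ell_a}$, and $X_a^*p$ is supported on $z^a_0$ whenever
$\Theta_ap=0$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We drop the index $a$ when treating one chain.

\emph{Step 1 (sum of squares).}
For $|\omega|=1$, evaluate~\eqref{eq:chain} with $z_j=\omega^jx$ on the interior
cells of one chain and zero elsewhere. The result is $\ell x^*h(\omega)x+O(1)$,
where $h(\omega)=P+\omega Q+\bar\omega Q^*$. Hence $h(\omega)\succeq0$.
Proposition~\ref{pr:FR} gives $P=R_0^*R_0+R_1^*R_1$ and $Q=R_0^*R_1$. The chain
therefore contributes
\[
 \sum_{j=0}^{\ell-1}\|e_j\|^2+\|R_1z_0\|^2-\|R_1z_\ell\|^2,
 \quad e_j=R_0z_j+R_1z_{j+1}.
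\]
Adding the two boundary terms of each chain to $A_0$ defines $A$.

\emph{Step 2 (elimination of the interior).}
A sequence $(p_0,\dots,p_{\ell-1})$ is orthogonal to all sequences $(e_j)$ with
$z_0=z_\ell=0$ if and only if
\begin{equation}\label{eq:stress}
 R_0^*p_j=-R_1^*p_{j-1},\qquad 1\le j\le\ell-1 .
\end{equation}
Let $\Wc_0=\cplx^\rho$ and $\Wc_{j+1}=\{p: R_1^*p\in R_0^*\Wc_j\}$. These
subspaces decrease, and equal a fixed $\Wc$ for $j\ge\rho$. As $R_0^*$ is
injective, $R_0^*\Phi p=-R_1^*p$ defines a linear map $\Phi:\Wc\to\Wc$. For
$\ell>\rho$, the solutions of~\eqref{eq:stress} are exactly $p_j=\Phi^jp$ with
$p\in\Wc$. Use orthonormal coordinates on $\Wc$, and let $F$ be $R_0$ followed by
the orthogonal projection onto $\Wc$. Then $\sum_jp_j^*e_j=p^*X(\ell)u$ and
$\sum_j\|p_j\|^2=p^*\Gamma(\ell)p$, where
\[
 X(\ell)u=Fz_0-(\Phi^\ell)^*Fz_\ell,\quad
 \Gamma(\ell)=\sum_{j=0}^{\ell-1}(\Phi^j)^*\Phi^j\succeq I .
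\]
The minimum of $\sum_j\|e_j\|^2$ over the interior cells is the squared norm of
the projection of $(e_j)$ onto the solutions of~\eqref{eq:stress}. Hence the
minimum of $z^*H_\ell z$ over all interior cells is $u^*S_\ell u$, with
\[
 S_\ell=A+\sum_aX_a(\ell_a)^*\Gamma_a(\ell_a)^{-1}X_a(\ell_a)\succeq0 .
\]
We use two properties of this Schur complement. First, if $H_\ell z$ vanishes
off the core, then its core part is $S_\ell u$. So $b,c\in\range S_\ell$ and
$c^*S_\ell^+b=f(\ell)/g(\ell)$. Second, if $S_\ell\ne0$, then
$\lambda_2(H_\ell)\le\lambda_2(S_\ell)$. To see this, extend a unit eigenvector
$u$ for $\lambda_2(S_\ell)$ to a minimizing $z$. The core of any vector in
$\nulls H_\ell$ lies in $\nulls S_\ell$, so $z$ is at distance at least one from
$\nulls H_\ell$. Thus $\lambda_2(S_\ell)=z^*H_\ell z\ge\lambda_2(H_\ell)$.

\emph{Step 3 (Jordan blocks on the unit circle).}
If $\Phi p=\zeta p$ with $|\zeta|>1$, then $R(1/\bar\zeta)^*p=0$, and $p=0$ by
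Proposition~\ref{pr:FR}. So all eigenvalues of $\Phi$ have modulus at most one.
Suppose that, for some chain, $\Phi p=\zeta p$ and $\Phi\hat p=\zeta\hat p+p$
with $p\ne0$ and $|\zeta|=1$. For $|\omega|=1$ we have
$\omega R(\omega)^*=R_0^*(\omega I-\Phi)$ on $\Wc$, whence
\[
 \omega R(\omega)^*\big(p+(\omega-\zeta)\hat p\big)
 =(\omega-\zeta)^2R_0^*\hat p .
\]
Also, $R(\omega)$ has rank $\rho$ except for at most $\rho$ values of $\omega$.
For all other $\omega$ near $\zeta$, the matrix $h(\omega)$ thus has a
\emph{positive} eigenvalue of size $O(|\omega-\zeta|^4)$.

Consider the block circulant matrix with symbol $h$ on $\ell-1$ cells. Its
eigenvalues are those of the $h(\omega)$ with $\omega^{\ell-1}=1$. Using the
$8d+1+\rho$ roots closest to $\zeta$, we find $8d+1$ eigenvalues in
$(0,c_0\ell^{-4}]$ for some $c_0$ and all large $\ell$. Changing only the
submatrix of $H_\ell$ indexed by $z_0,z_1,z_{\ell-1},z_\ell$ makes this
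circulant a direct summand. The change is Hermitian of rank at most $4d$. By
interlacing, it alters the number of eigenvalues in an interval by at most $8d$.
Hence (i) holds.

\emph{Step 4 (complex lengths).}
From now on, the eigenvalues of modulus one of each $\Phi$ are semisimple, so the
powers of $\Phi$ are bounded. Stack the $X_a(\ell_a)$ into $X$, let
$\Gamma=\diag(\Gamma_a(\ell_a))$, and set
\begin{equation}\label{eq:K}
 K_\ell=\begin{bmatrix}A&X^*\\X&-\Gamma\end{bmatrix}
 =T^*\begin{bmatrix}S_\ell&0\\0&-\Gamma\end{bmatrix}T ,
\end{equation}
where $T=\left[\begin{smallmatrix}I&0\\-\Gamma^{-1}X&I\end{smallmatrix}\right]$.
Note that $T^{-1}$ is bounded in $\ell$.

Restrict $\ell$ to an orthant on which all $\ell_a$ are large. There, the entries
of $K_\ell$ are \emph{exponential polynomials}, that is, finite sums
$y(\ell)=\sum_\zeta\pi_\zeta(\ell)\zeta^\ell$ with polynomials $\pi_\zeta$,
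$\zeta^\ell=\prod_a\zeta_a^{\ell_a}$ and $0<|\zeta_a|\le1$. This representation
is unique. For $t\in\cplx^m$, define
\[
 \tilde y(t;\ell)=\sum_{|\zeta_1|=\dots=|\zeta_m|=1}\pi_\zeta(t)\zeta^\ell .
\]
For fixed $(t,\ell)$, the map $y\mapsto\tilde y(t;\ell)$ preserves sums and
products. For real $t$, it also preserves conjugation.

We apply this map to $K_\ell$. For one chain, let $\Pi_\zeta$ be the spectral
projectors of $\Phi$ for its eigenvalues of modulus one. In $X(\ell)$, the map
replaces $\Phi^\ell$ by $\sum_\zeta\zeta^\ell\Pi_\zeta$, which does not involve
$t$. In $\Gamma(\ell)$, the nondecaying part of the $j$th summand is
$\sum_{\zeta,\eta}(\bar\zeta\eta)^j\Pi_\zeta^*\Pi_\eta$. On summing over $j$,
only the terms with $\zeta=\eta$ grow. Therefore,
\[
 \tilde\Gamma(t;\ell)=\tilde\Gamma(0;\ell)+t\Theta,\qquad
 \Theta=\sum_\zeta\Pi_\zeta^*\Pi_\zeta\succeq0 .
\]
If $\Theta p=0$, then all $\Pi_\zeta p=0$, and $\tilde X^*p$ is supported on
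$z_0$. So, for each fixed $\ell$, the equation $\tilde K(t;\ell)(u;p)=0$ is a
system~\eqref{eq:system} with the structure described in (ii).

\emph{Step 5 (conclusion).}
Let $\kappa$ be the largest rank of $K_\ell$ on the orthant. As $f\ne0$, we have
$\kappa\ge1$. There are two cases.

Suppose first that $\tilde y\equiv0$ for every $\kappa\times\kappa$ minor $y$ of
$K_\ell$. One of these minors is not identically zero. In each variable it
satisfies a linear recurrence, of order at most some $\Delta$, whose first and
last coefficients are nonzero. It therefore cannot vanish at all integer points
of a box $[s,s+\Delta]^m$. Choose $\ell$ in this box with $\rank K_\ell=\kappa$.
The product of the nonzero eigenvalues of $K_\ell$ is the sum of its principal
$\kappa\times\kappa$ minors, each of which is exponentially small in $s$. So the
smallest nonzero singular value of $K_\ell$ is exponentially small.
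By~\eqref{eq:K}, the same is true for $\diag(S_\ell,-\Gamma)$. Since
$\Gamma\succeq I$, this singular value is $\lambda_2(S_\ell)$ for large $s$.
Step~2 then gives (i).

Otherwise, $\rank\tilde K(t^\circ;\ell^\circ)\ge\kappa$ for some
$t^\circ,\ell^\circ$. Pad $b$ and $c$ with zeros. By Step~2
and~\eqref{eq:K}, they lie in $\range K_\ell$ and $c^*K_\ell^+b=f(\ell)/g(\ell)$.
Hence
\[
 \rank\begin{bmatrix}K_\ell&b\\c^*&f(\ell)/g(\ell)\end{bmatrix}
 =\rank K_\ell\le\kappa .
\]
Let $y$ be any $\kappa\times\kappa$ minor of $K_\ell$. Bordering it with the last
row and column gives a vanishing determinant. Its expansion reads $fy=gy_1$ for
an exponential polynomial $y_1$. Consequently,
$f(t)\tilde y(t;\ell^\circ)=g(t)\tilde y_1(t;\ell^\circ)$. If $g(t)=0\ne f(t)$, we
deduce that
\[
 \rank\tilde K(t;\ell^\circ)<\kappa\le\rank\tilde K(t^\circ;\ell^\circ).
\]
Some null vector of the first matrix is then not a null vector of the second.
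For this vector $\Theta_ap_a\ne0$ for some $a$, which proves~(ii).
\end{IEEEproof}

\section{Limits on the Rate of Gradient Rules}\label{sec:lower}

We now build networks whose poles rule out alternative (ii). We group agents
into cells of $2r+1$ consecutive agents. Then $H$ couples only adjacent cells,
and the block row of a cell is determined by the data and equilibrium states of
that cell and its two neighbors. A run of $\ell_a+3$ cells with identical data
and states thus forms a chain as in~\eqref{eq:chain}. Its first two and last two
cells go to the core, the second being $z^a_0$ and the second to last
$z^a_{\ell_a}$.

\subsection{Matrices close to the identity}

Let $\Nc_\delta=\{N\in\real^{q\times q}:\|N-I\|\le\delta\}$, with $0<\delta<1$.

\begin{theorem}\ttl{Quartic time or quadratic memory}\label{th:ring}
Let $q\ge2$, and let a gradient rule with radius $r$ and $k$ states
solve~\eqref{eq:linear} for $\Nc_\delta$ on rings. Assume that it is
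zero-preserving or that
\[
 k<\frac{q(q-1)}{4r}.
\]
Then there are $c_1,\Delta_1$ such that every interval $[s,s+\Delta_1]$, with $s$
large, contains an $n$ for which some ring of $n$ agents with matrices in
$\Nc_\delta$ has $\gamma(N,0)\le c_1n^{-4}$.
\end{theorem}

\begin{IEEEproof}
Throughout, all $b_i=0$. Let $J$ be skew-symmetric with Frobenius norm $\delta$.
Consider the ring with agents $0,\dots,2r$, where $N_0=I+J$ and the other
matrices equal $I$. Let $\bar z(J)$ be the limit of the trajectory from $z=0$. We
claim that $J$ can be chosen so that
\begin{equation}\label{eq:match}
 \bar z_j(J)=\bar z_j(-J),\qquad j=1,\dots,2r .
\end{equation}
If the rule is zero-preserving, any $J$ works. Otherwise, $J$ ranges over a
sphere of dimension $q(q-1)/2-1\ge2rk$. By Lemma~\ref{le:lin}(a), the map
$J\mapsto(\bar z_j(J))_{j=1}^{2r}\in\real^{2rk}$ is continuous. The Borsuk--Ulam
theorem~\cite{M03} states that such a map agrees at a pair of antipodal points,
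which is~\eqref{eq:match}.

Let $\mathsf C_\pm$ be the cell of agents $0,\dots,2r$ with the data and states
corresponding to $\pm J$. Any ring made of copies of $\mathsf C_+$ and
$\mathsf C_-$ is at equilibrium. Indeed, each window contains exactly one agent in
position $0$ of its cell. By~\eqref{eq:match}, it coincides with a window of one
of the two small rings.

Take one copy of $\mathsf C_-$ and $\ell+3$ copies of $\mathsf C_+$. The Hessians
at these equilibria are positive semidefinite by Lemma~\ref{le:lin}(b), and form
a chain family with $m=1$. The sum of the agents' matrices is $\Sigma(\ell)$, where
\[
 \Sigma(t)=(2r+1)(t+4)I+(t+2)J .
\]
Let $\ii\theta\neq0$ be an eigenvalue of $J$, and let $t_*$ solve
$(2r+1)(t+4)+(t+2)\ii\theta=0$. Then $t_*$ is not real and $\Sigma(t_*)$ is
singular. So some entry of the rational matrix $\Sigma(t)^{-1}$ has a pole at
$t_*$. Let $c'$ and $b$ be the row of $C$ and the column of $B$ that correspond to
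this entry and to agent $0$ of $\mathsf C_-$. They are supported on the core and,
like the corresponding entry of $D$, do not depend on $\ell$.
By~\eqref{eq:transfer}, $c'H_\ell^+b$ is a reduced fraction $f(\ell)/g(\ell)$ with
$g(t_*)=0\ne f(t_*)$.

Since $t_*$ is not real, Lemma~\ref{le:pencil} excludes alternative (ii) of
Proposition~\ref{pr:poles}. Hence (i) holds. The result follows
from~\eqref{eq:transfer} and $n=(2r+1)(\ell+4)$.
\end{IEEEproof}

The gluing of small rings follows the covering arguments for anonymous networks
in~\cite{A80}. Bounding the number of real-valued messages by a dimension
argument goes back at least to~\cite{Ab80}.

\subsection{Singular matrices and exact penalty functions}

Theorem~\ref{th:ring} uses nonsymmetric matrices. The matrices that arise
in~\cite{SC20} are positive semidefinite but may be singular. The next result
shows that singularity alone has the same cost.

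\begin{theorem}\ttl{Cost of singular agent matrices}\label{th:path}
Let $q=1$, and let a zero-preserving gradient rule, with any radius and any
number of states, solve~\eqref{eq:linear} for $\Nc=\{0,1\}$ on paths. Then there
are $c_1,\Delta_1$ such that every interval $[s,s+\Delta_1]$, with $s$ large,
contains an $n$ for which some $N\in\{0,1\}^n$ with $\sum_iN_i\ge n/2$ has
$\gamma(N,0)\le c_1n^{-4}$.
\end{theorem}

\begin{IEEEproof}
Form a path from $\ell_1+3$ cells of ones, then $\ell_2+3$ cells of zeros, and
then $\ell_3+3$ cells of ones. The Hessians at the zero equilibrium form a chain
family with $m=3$. Let $c'$ and $b$ be the row of $C$ and the column of $B$ of
the first agent. By~\eqref{eq:transfer}, $c'H_\ell^+b=f(\ell)/g(\ell)$, with
\[
 g(t)=(2r+1)(t_1+t_3+6),\qquad f=1-D_{11}g .
\]
Alternative (i) of Proposition~\ref{pr:poles} gives the result, because the
fraction of ones tends to $2/3$ on the boxes $[s,s+\Delta]^3$. It remains to
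exclude (ii).

Let $t=(\tau,\ii,-6-\tau)$ with $\tau\in\real$, so that $g(t)=0\ne f(t)$. Let
$(u,p_1,p_2,p_3)$ solve~\eqref{eq:system}. As $t_1$ and $t_3$ are real,
Lemma~\ref{le:pencil} applied in the variable $t_2$ gives $\Theta_2p_2=0$. That
is, $p_2=\Pi p_2$, where $\Pi$ is the orthogonal projector onto $\nulls\Theta_2$.

Split $u=(u_-;u_+)$ into the core cells before and after the interior of the
second chain. Then $A=\diag(A_-,A_+)$. The matrix $X_3$ acts only on $u_+$, and
$X_1$ only on $u_-$. By the last property in (ii), $\Pi X_2$ also acts only on
$u_-$. Hence~\eqref{eq:system} implies
\[
 A_+u_++X_3^*p_3=0,\qquad X_3u_+=(\Gamma_3+t_3\Theta_3)p_3 ,
\]
and also
\begin{gather*}
 A_-u_-+X_1^*p_1+(\Pi X_2)^*p_2=0,\\
 X_1u_-=(\Gamma_1+t_1\Theta_1)p_1,\qquad \Pi X_2u_-=\Pi\Gamma_2\Pi p_2 .
\end{gather*}
Each of these two systems is a fixed pencil as in Lemma~\ref{le:pencil}, in $t_3$
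and in $t_1$, respectively. For all but finitely many $\tau$, they force
$\Theta_3p_3=0$ and $\Theta_1p_1=0$. This contradicts (ii).
\end{IEEEproof}

We apply this result to the network optimization problem
\begin{equation}\label{eq:qp}
 \min_{x\in\real^n}\ \sum_{i=1}^n\big(\tfrac12N_ix_i^2-b_ix_i\big)
 \quad\text{s.t.}\quad x_i=x_{i+1},\ i<n,
\end{equation}
with $N_i\in\{0,1\}$ not all zero. Its cost is separable and convex, and its
constraints are local and linearly independent. Let $z_i\in\real^k$ consist of
$x_i$ and $k-1$ auxiliary variables, such as multiplier estimates. A
\emph{size-independent local quadratic penalty} is a function
$\sum_i\chi(\xi_i)$, where $\chi$ does not depend on $i$ or $n$ and is a quadratic
form in the $z_j$ and $b_j$ of the window. It is \emph{exact} if, for all $n$ and
all data, it attains its minimum in $z$ and the $x$-component of every minimizer
solves~\eqref{eq:qp}.

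\begin{corollary}\ttl{Conditioning of local exact penalties}\label{co:penalty}
For every exact size-independent local quadratic penalty, there are instances
of~\eqref{eq:qp} with $n\to\infty$ and $\sum_iN_i\ge n/2$ on which its Hessian
satisfies $\|H\|/\lambda_2(H)=\Omega(n^4)$.
\end{corollary}
\begin{IEEEproof}
The gradient flow of the penalty, with output $x_i$, is a linear gradient rule of
radius $2r$. By exactness, it solves~\eqref{eq:linear} for $\{0,1\}$ on paths.
Theorem~\ref{th:path} gives instances with $\lambda_2(H)=O(n^{-4})$. The diagonal
entry of $H$ for $x_1$ is positive, since otherwise $x_1$ would be arbitrary at
a minimizer. This entry takes finitely many values over all instances, so $\|H\|$
is bounded away from zero.
\end{IEEEproof}

\section{Dynamics with Optimal Rates}\label{sec:upper}

In this section we show that the exponent four is attained, and that it drops to
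two without the gradient structure. The algorithms work on any connected graph.
We call the data \emph{well-conditioned} if, for a fixed $\mu\in(0,1]$,
\begin{equation}\label{eq:well}
 \|N_i\|\le2\ \ \forall i,\qquad
 \sigma_{\min}\Big(\frac1n\sum_iN_i\Big)\ge\mu .
\end{equation}
The $N_i$ may be singular, indefinite or nonsymmetric, and the agents do not know
$\mu$. The instances of Theorems~\ref{th:ring} and~\ref{th:path}
satisfy~\eqref{eq:well} with $\mu=1-\delta$ and $\mu=1/2$. Each edge carries a
variable in $\real^q$, stored at one of its endpoints, and $w$ stacks these
variables.

\begin{lemma}\ttl{Coercivity}\label{le:coercive}
Under~\eqref{eq:well}, all $v$ and $w$ satisfy
\[
 \|v\|^2+\|\EE w\|^2\le\frac{55}{\mu^2}
 \Big(\|\NN v-\EE w\|^2+\frac{\|\EE'v\|^2}{\lambda}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Let $a_1=\|\NN v-\EE w\|$ and $a_2=\|\EE'v\|/\sqrt\lambda$. Write
$v=\one\otimes\bar v+v_\perp$, where $\bar v$ is the mean of the $v_i$. Then
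$\|v_\perp\|\le a_2$. Projecting $\NN v-\EE w$ onto the consensus subspace removes
$\EE w$ and gives $\mu\|\one\otimes\bar v\|\le a_1+2a_2$. Hence
$\|v\|\le(a_1+3a_2)/\mu$ and $\|\EE w\|\le a_1+2\|v\|\le(3a_1+6a_2)/\mu$. The
Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

For $\beta\in[\sqrt\lambda,1]$, consider the potential
\[
 U_\beta(v,w)=\tfrac12\|\EE'v\|^2+\tfrac12\|\beta(\NN v-b)-\EE w\|^2 .
\]
Its zero set is nonempty, and on it each $v_i$ solves~\eqref{eq:linear}. This is
a variant of the potential of~\cite{SC20} with incidence matrices in place of
Laplacians. In the variables $v$ and $e=\NN v-b-\EE w$, the gradient flow of
$U_1$ is the dynamics of~\cite[eq.~(7)]{SC21} with unit gains. What we add is its
rate.

\begin{proposition}\ttl{An optimal gradient rule}\label{pr:gradient}
Under~\eqref{eq:well}, the gradient flow of $U_\beta$ has rate at least
$\mu^2\lambda^2/(55\beta^2)$.
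\end{proposition}
\begin{IEEEproof}
The Hessian does not depend on $b$, so let $b=0$. Its null space is
$\{0\}\times\nulls\EE$. For $w\in\range\EE'$, Lemma~\ref{le:coercive} applied to
$(v,w/\beta)$ gives
\[
 \frac{\lambda}{\beta^2}\big(\|v\|^2+\|w\|^2\big)
 \le\|v\|^2+\frac{\|\EE w\|^2}{\beta^2}\le\frac{55}{\mu^2\lambda}\,2U_\beta .
\]
This is the claimed bound on $\lambda_2$ of the Hessian.
\end{IEEEproof}

On rings and paths, $\beta=1$ yields a linear gradient rule with $r=1$, $k=2q$
and rate $\Omega(n^{-4})$. Thus Theorems~\ref{th:ring} and~\ref{th:path} and
Corollary~\ref{co:penalty} are tight in~$n$.

\begin{remark}\ttl{Role of the hypotheses}
A gradient flow can reach the rate $\Omega(n^{-2})$ in three ways. First, it can
be tuned to the network by taking $\beta=\sqrt\lambda$. Second, it can average all
entries of the $N_i$ and $b_i$, as in~\cite{XBL05}. Averaging $b$ is the gradient
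flow of $\frac12\|b-\EE w\|^2$, and likewise for each column of the matrices. For
the output, use a smooth map that agrees with matrix inversion on $\Nc_\delta$.
This rule has $k=q^2+q$, so the order $q^2$ in Theorem~\ref{th:ring} is optimal
for fixed $r$. Third, the data can be restricted to $N_i\succ0$. The
zero-gradient-sum dynamics~\cite{LT12} is then the gradient flow of
$\frac12(b-\EE w)'\NN^{-1}(b-\EE w)$ with output $\NN^{-1}(b-\EE w)$. Its rate is
at least $\lambda/\|\NN\|$. \rend
\end{remark}

Next we give up the gradient structure. On a path, $U_1$ resembles the elastic
energy of a beam, whose long waves have stiffness of order $n^{-4}$. Adding
inertia gives them frequency of order $n^{-2}$, but a constant damping coefficient
would overdamp them. We use the Laplacian as the damping, which is the structural
damping of~\cite{CR82}. With $p_i\in\real^q$ and $e=\NN v-b-\EE w$, consider
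\begin{equation}\label{eq:fast}
 \dot v=-\LL v-\NN'e,\qquad \dot w=\EE'p,\qquad \dot p=-\LL p+e .
\end{equation}
This dynamics is linear and 1-hop distributed, has no parameters, and exchanges
no matrices. On rings and paths, $k=3q$.

\begin{theorem}\ttl{Tuning-free convergence at the rate of
averaging}\label{th:fast}
Under~\eqref{eq:well}, every trajectory of~\eqref{eq:fast} converges, with rate
at least $\mu^2\lambda/112$, to an equilibrium at which each $v_i$
solves~\eqref{eq:linear}.
\end{theorem}
\begin{IEEEproof}
Let $(v^\star,w^\star)$ be the zero of $U_1$ with $w(0)-w^\star\in\range\EE'$, and
move the origin there. Then $e=\NN v-\EE w$, and both $w$ and $y=\EE'p$ stay in
$\range\EE'$. We have $\dot w=y$ and $\dot y=-\EE'\EE y+\EE'e$. Let
$Y=w'y+\frac12\|v\|^2+\frac12\|\EE w\|^2$. Differentiation gives
\[
 \frac{d}{dt}\big(U_1+\tfrac12\|y\|^2\big)=-\|\dot v\|^2-\|\EE y\|^2,\quad
 \dot Y=\|y\|^2-2U_1 .
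\]
Hence $V=U_1+\frac12\|y\|^2+\frac\lambda2Y$ satisfies
$\dot V\le-\frac\lambda2(2U_1+\|y\|^2)$. From
$\frac\lambda2|w'y|\le\frac14\|y\|^2+\frac\lambda4\|\EE w\|^2$ and
Lemma~\ref{le:coercive}, we get
\begin{align*}
 U_1+\tfrac14\|y\|^2\le V
 &\le U_1+\tfrac34\|y\|^2+\tfrac\lambda2\big(\|v\|^2+\|\EE w\|^2\big)\\
 &\le\frac{28}{\mu^2}\big(2U_1+\|y\|^2\big).
\end{align*}
So $\dot V\le-\mu^2\lambda V/56$. By Lemma~\ref{le:coercive}, $V$ is a positive
definite quadratic form in $(v,w,y)$ on the subspace considered. Thus $v$, $w$,
$y$ and $e$ decay with rate $\mu^2\lambda/112$. Finally, $y$ determines $p$ up to
its mean, and the derivative of this mean is the mean of $e$. So $p$ converges
with the same rate.
\end{IEEEproof}

The last result shows that~\eqref{eq:fast} has the optimal order among all rules.
Its proof uses spatial Fourier analysis, as in~\cite{BJMP12}.

\begin{proposition}\ttl{Limit for arbitrary rules}\label{pr:diffusive}
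If a rule solves~\eqref{eq:linear} for $\Nc=\{I\}$ on rings, then
$\gamma(N,0)=O(n^{-2})$.
\end{proposition}
\begin{IEEEproof}
From $z=0$ and with $b=0$, all agents follow one trajectory that does not depend
on $n$. The linearization at its limit is block circulant. Its symbols
$H(\theta),B(\theta),C(\theta),D(\theta)$ are trigonometric polynomials independent
of $n$. By Lemma~\ref{le:lin}(b), for $\theta\in2\pi\mathbb{Q}$ the eigenvalues of
$H(\theta)$ have nonnegative real part, and a zero eigenvalue is semisimple. The
first property extends to all $\theta$ by continuity.

Let $\Pi(\theta)$ be the spectral projector for the eigenvalues of $H(\theta)$ that
tend to zero with $\theta$. It is smooth near $\theta=0$. The function
$\operatorname{Re}\operatorname{tr}(H(\theta)\Pi(\theta))$ is smooth, nonnegative
and zero at $\theta=0$. So each of these eigenvalues has real part $O(\theta^2)$.
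By Lemma~\ref{le:lin}(b), it suffices to show that one of them is nonzero at
$\theta=2\pi/n$ for large $n$.

If none is, then $H\Pi=0$ at this $\theta$. As $\range B\subset\range H$, we get
$H(H+\Pi)^{-1}B=B$. Inputs with this frequency sum to zero, so
Lemma~\ref{le:lin}(c) gives $C(H+\Pi)^{-1}B+D=0$. At $\theta=0$, the same argument
shows that this expression equals $I$. For large $n$, this contradicts its
continuity at $\theta=0$.
\end{IEEEproof}

\section{Conclusions}

We have determined how the rate of tuning-free solvers of well-conditioned linear
equations with separable data scales on rings. The rate $O(n^{-8})$ of the
gradient flow in~\cite{SC20} can be raised to order $n^{-4}$. For $q\ge2$, no
gradient rule that is linear, or has fewer than $q(q-1)/(4r)$ states, does better
in the worst case. Without the gradient structure, the optimal order is $n^{-2}$.
Our lower bounds concern the full state of solvers whose agents have no
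identifiers, and their constants depend on the rule. They do not cover solvers
that exploit the sparsity of a particular multiplier equation. Open questions
include the optimal dependence on $\mu$, and whether the quartic bound persists
when only the rate of the outputs is measured.

\appendix

\textit{Proof of Lemma~\ref{le:lin}.}
Fix a compact set of admissible data and initial states, with constants
$M,\gamma>0$ as in~\eqref{eq:exp}. Choose $t_0$ with $Me^{-\gamma t_0}\le1/2$. Then
$\|z(0)-z^\infty\|\le2\|z(t_0)-z(0)\|$. On $[0,t_0]$ the trajectories stay in a
fixed ball, where the vector field has a Lipschitz constant $\Lambda$ in $z$. So
$\|z(t_0)-z(0)\|\le t_0e^{\Lambda t_0}\|\dot z(0)\|$. Therefore, for some $M_1$,
\begin{equation}\label{eq:eb}
 \|z(t)-z^\infty\|\le M_1e^{-\gamma t}\|\dot z(0)\| .
\end{equation}

\emph{(a)} By~\eqref{eq:eb}, $z^\infty$ is a uniform limit, on compact sets, of
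continuous functions of the data and the initial state.

\emph{(b)} Fix the data $(N,0)$ and start from $\bar z+\epsilon x$.
Apply~\eqref{eq:eb} at times $t$ and $t+s$, divide by $\epsilon$, and let
$\epsilon\to0$. This gives, for all $t,s\ge0$,
\[
 \|e^{-Ht}(I-e^{-Hs})x\|\le2M_1e^{-\gamma t}\|Hx\| .
\]
The case $t=0$ shows that $e^{-Hs}$ is bounded. For an eigenvalue $\nu\ne0$ of
$H$, choose $s$ with $e^{-\nu s}\ne1$ and apply the inequality to the real and
imaginary parts of an eigenvector. Letting $t\to\infty$ gives
$\operatorname{Re}\nu\ge\gamma$. Every positive $\gamma<\gamma(N,0)$ can be used in
this argument.

\emph{(c)} Take the data $(N,\epsilon b)$ and start from $\bar z$. Then
$\|\dot z(0)\|=O(\epsilon)$, so $z^\infty=\bar z+O(\epsilon)$ by~\eqref{eq:eb}. As
$z^\infty$ is an equilibrium, each limit point $z$ of $(z^\infty-\bar z)/\epsilon$
solves $Hz=Bb$. Now let $z$ be any solution, and start from $\bar z+\epsilon z$.
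Then $\|\dot z(0)\|=o(\epsilon)$, so $z^\infty=\bar z+\epsilon z+o(\epsilon)$. The
output at $z^\infty$ is $\epsilon\one\otimes(\sum_iN_i)^{-1}\sum_ib_i$, and the
output at $\bar z$ for the data $(N,0)$ is zero. Differentiating at $\epsilon=0$
gives the claim. \hfill$\blacksquare$

\end{document}
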